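\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title[When robust parts make a fragile whole]{When Robust Parts Make a Fragile Whole:\\ A Classification of Law-Invariant Robustness Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gotoh, Kim and Lim showed that an uncertainty set in Distributionally Robust Optimization (DRO) determines a robustness measure, its worst-case sensitivity. We ask which measures can be trusted in a system of independent parts. A \emph{reversal} occurs when every part improves in the chosen measure while the total cost becomes more spread out in the convex order, and hence less robust for every $\phi$-divergence ball of every size. We consider finitely valued costs and any positive, homogeneous, translation-invariant measure that depends only on the cost distribution. We prove that the supremum of the local improvement factors compatible with a reversal \emph{equals} the multiplicative distance from the measure to an explicit family of \emph{stable} measures. Up to scale this family has two parameters. It contains the sensitivities of smooth $\phi$-divergence, total variation, budgeted and contamination sets. These are joined by measures built from $L^p$ norms of the slope of the relative-entropy worst-case cost. If uncertainty sets obey data processing and have a sensitivity that is not stable, then DRO solutions themselves produce a reversal in some system of linear problems. For CVaR deviation the factor with $n$ parts is of order $\sqrt n$.
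\end{abstract}

\maketitle

\section{Introduction}

What should be required of a robustness measure? Gotoh, Kim and Lim \cite{GKL} raise this question when they identify the regularizer of a DRO problem with worst-case sensitivity (WCS), the rate at which expected cost can grow as the nominal model is perturbed. They compute WCS for the common uncertainty sets and obtain the standard deviation, the range, the two one-sided ranges and CVaR deviation. These measures disagree, and a decision that improves one can damage another. The conclusion drawn in \cite{GKL} is that robustness is relative, so the modeler should pick the measure that reflects the concern at hand.

There is nevertheless a test on which users of all these measures would agree. A decision problem is usually one part of a larger system, such as one store in a chain. Suppose the parts are independent, and each is redesigned to have the same expected cost and a lower sensitivity. The system should not then become less robust according to \emph{all} of the measures at once, including the one used for the redesign.

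CVaR deviation fails this test with only two parts. The other four measures pass it, however many parts there are. This paper finds all the measures that pass, and determines exactly how badly every other measure fails. Throughout, costs take finitely many values, the parts are independent, and measures depend only on the distribution of the cost. The last condition excludes Wasserstein sensitivities.

To describe the answer, let $\cA_{\KL}(\varepsilon;f)$ be the largest increase in the expectation of a cost $f$ over a relative-entropy ball of size $\varepsilon$, and put
\begin{equation}\label{eq:Psi}
\Psi_p(f)=\int_0^\infty\Big(\frac{\partial}{\partial\varepsilon}\cA_{\KL}(\varepsilon;f)\Big)^p\,d\varepsilon,\qquad 1\le p<2 .
\end{equation}
In particular $\Psi_1(f)=\max f-\E f$. The measures that pass are the multiples of the standard deviation and the measures $\big(c_+\Psi_p(f)+c_-\Psi_p(-f)\big)^{1/p}$. We call them \emph{stable}, because their parameters are those of the stable laws with index between $1$ and $2$.

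\subsection*{Summary of contributions}
\begin{itemize}
\item Any rule for accepting redesigns that does not depend on the unit of cost either admits a reversal or never increases one fixed stable measure (Theorem \ref{thm:alt}). The rule need not be complete, transitive or continuous.
\item The factor by which every part can improve in a reversal equals the distance from the measure to the stable family (Theorem \ref{thm:main}). No convexity is assumed. For measures that respect the convex order, this also identifies those whose value on a system is determined, exactly or up to a constant, by their values on the parts (Corollary \ref{cor:agg}).
\item Suppose uncertainty sets obey data processing and have a finite positive WCS. Small-radius DRO solutions of linear problems can produce a reversal if and only if this WCS is not stable (Theorem \ref{thm:dro}).
\item Every stable measure is the WCS of a family of uncertainty sets. We describe the intermediate measures in terms of tails, and we compute the reversal factor for the standard sets (Section \ref{sec:explicit}).
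\end{itemize}

\subsection*{Overview of paper}
Section \ref{sec:lit} discusses earlier work. Section \ref{sec:main} defines reversals and states the main theorems. Section \ref{sec:explicit} gives explicit formulas and Section \ref{sec:ex} gives examples. The longer proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

Sensitivities of worst-case expectations were computed for smooth divergences in \cite{GKL18,Lam} and for Wasserstein balls in \cite{BDOW}. The paper \cite{GKL} treats them as robustness measures and relates them to the deviation measures of \cite{RUZ}. A Bayesian version appears in \cite{GLK26}. These papers start from an uncertainty set and derive its measure. We start from a requirement on the measure.

That separate choices can combine into a dominated one is known in economics as the cost of narrow bracketing \cite{RW}. The work closest to ours is that of Mu, Pomatto, Strack and Tamuz \cite{MPST}. Extending \cite{GKLT}, they show that statistics which are additive over independent sums and monotone in first-order stochastic dominance are mixtures of entropic risk measures. They deduce that decentralized choices avoid first-order dominated outcomes exactly when all agents use the same such statistic. We borrow their strategy of comparing long sums through cumulant generating functions, which is also that of \cite{AN}, and then passing to a measure on the extended real line. Their theorem does not cover measures of spread, which are not monotone in first-order dominance. It also concerns exact consistency, whereas we determine the size of the inconsistency for every measure. The eigenvector argument that we use to produce the exponent $p$ is in the style of Krein and Rutman \cite{KR}.

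For measures of spread, earlier results point to the variance. It governs second-order dominance under suitable unbounded background noise \cite{PST}, and it is the only law-invariant dynamic deviation measure up to scale \cite{Stadje}. Whitmeyer \cite{Whit} obtains a two-moment characterization of additive statistics on $L^q$ spaces that are monotone in the convex order. Those settings exclude the range and the one-sided ranges, which are three of the sensitivities in \cite{GKL}. We do not assume additivity. The forward and backward deviations of \cite{CSS} are also built from cumulant generating functions, but they satisfy only an upper bound for independent sums.

Corollary \ref{cor:agg} is an analogue, for independent random variables, of the characterizations of $\ell^p$ by Bohnenblust \cite{Boh} and Zippin \cite{Zip}. The upper-tail part of the integral in Proposition \ref{prop:tail} is a norm of Lorentz--Zygmund type. That random signs span $\ell^p$ in such spaces goes back to Rodin and Semyonov \cite{RS}.

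\section{Reversals and stable measures}\label{sec:main}

\subsection{Reversals}

A \emph{cost} is a nonconstant random variable $f$ with finitely many values. We write $\bar f=f-\E f$, $\sigma(f)$ for the standard deviation, and
\[
K_f(t)=\log\E e^{t\bar f},\qquad t\in\mathbb R .
\]
In a sum $\sum_i f_i$ of costs, the terms are always independent.

\begin{definition}\label{def:measure}
A \emph{robustness measure} is a map $\cS$ from costs to $(0,\infty)$ that depends only on the distribution of the cost and satisfies $\cS(af+b)=a\cS(f)$ for $a>0$ and $b\in\mathbb R$. We set $\cS=0$ on constants.
\end{definition}

This is the notion of deviation used in \cite{GKL}, with law invariance added.

A \emph{family of uncertainty sets} assigns to each $\varepsilon>0$, and each distribution $\PP$ with full support on a finite set, a collection $\cQ_\PP(\varepsilon)\ni\PP$ of distributions on that set. The family is \emph{admissible} if it obeys data processing: whenever a Markov kernel carries $\PP$ to $\PP'$, it carries $\cQ_\PP(\varepsilon)$ into $\cQ_{\PP'}(\varepsilon)$. All $\phi$-divergence balls and all constant bounds on the likelihood ratio are admissible. The \emph{ambiguity cost} is
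\[
\cA(\varepsilon;f)=\sup_{\QQ\in\cQ_\PP(\varepsilon)}\E_\QQ f-\E_\PP f .
\]
The family \emph{has sensitivity} $\cS$ if there is a single positive function $g$ such that, for every cost,
\[
\lim_{\varepsilon\downarrow0}\frac{\cA(\varepsilon;f)}{g(\varepsilon)}=\cS(f)\in(0,\infty).
\]

Write $f\preceq h$ if $\bar f$ is below $\bar h$ in the convex order, that is, $\E\psi(\bar f)\le\E\psi(\bar h)$ for all convex $\psi$. It suffices to check $\psi(x)=(x-a)_+$ for $a\in\mathbb R$. All admissible families agree with this order.

\begin{lemma}\label{lem:agree}
If $\theta>0$ and $\theta f\preceq h$, then $\cA(\varepsilon;h)\ge\theta\cA(\varepsilon;f)$ for every admissible family and every $\varepsilon$.
\end{lemma}

\begin{proof}
Strassen's theorem \cite{Str} gives a kernel $M$ that carries the nominal model of $f$ to that of $h$ and satisfies $M\bar h=\theta\bar f$. If $\QQ$ is feasible for $f$, then $\QQ M$ is feasible for $h$, and $\E_{\QQ M}\bar h=\theta\E_\QQ\bar f$.
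\end{proof}

In particular, the ambiguity cost of an admissible family depends only on the distribution of the cost, and its sensitivity is a robustness measure.

\begin{definition}
A \emph{rule} is a set $\cR$ of pairs $(f,h)$ of cost distributions such that $(f,h)\in\cR$ implies $(af,ah)\in\cR$ for all $a>0$. A \emph{reversal} of $\cR$ consists of pairs $(f_1,h_1),\dots,(f_n,h_n)\in\cR$, not necessarily distinct, and a number $\theta>1$ such that
\begin{equation}\label{eq:rev}
\theta\sum_{i=1}^n f_i\ \preceq\ \sum_{i=1}^n h_i .
\end{equation}
\end{definition}

We read $(f,h)\in\cR$ as ``replacing $f$ by $h$ is accepted as a gain in robustness.'' A rule might require one sensitivity to be halved, or several to fall together. It might also choose the sensitivity after inspecting the shape of the distribution of $f$. In a reversal every replacement is accepted, yet every admissible ambiguity cost of the system is multiplied by at least $\theta$.

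\subsection{Stable measures}

\begin{definition}
A robustness measure is \emph{stable with exponent} $2$ if it is a positive multiple of $\sigma$. It is \emph{stable with exponent} $p\in[1,2)$ if
\begin{equation}\label{eq:stable}
\cS(f)=\big(c_+\Psi_p(f)+c_-\Psi_p(-f)\big)^{1/p}
\end{equation}
for constants $c_+,c_-\ge0$ that are not both zero, where $\Psi_p$ is given by \eqref{eq:Psi}.
\end{definition}

\begin{proposition}\label{prop:stable}
We have $\Psi_1(f)=\max f-\E f$, and for $1<p<2$,
\begin{equation}\label{eq:PsiK}
\Psi_p(f)=(p-1)\int_0^\infty\frac{K_f'(t)}{t^{p}}\,dt=p(p-1)\int_0^\infty\frac{K_f(t)}{t^{p+1}}\,dt\in(0,\infty).
\end{equation}
Formula \eqref{eq:stable} always defines a robustness measure. A stable measure $\cS$ with exponent $p\in[1,2]$ is convex, is nondecreasing for $\preceq$, and satisfies
\begin{equation}\label{eq:add}
\cS\Big(\sum_i f_i\Big)^p=\sum_i\cS(f_i)^p .
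\end{equation}
It is the sensitivity of an admissible family.
\end{proposition}

The proof is in Appendix \ref{app:stable}.

\subsection{The classification}

By \eqref{eq:add}, a rule that never increases some stable measure has no reversal. Our first theorem says that there is no other way to avoid one.

\begin{theorem}\label{thm:alt}
For every rule $\cR$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\cR$ has a reversal.
\item[(b)] There is a stable measure $\cS^*$ with $\cS^*(h)\le\cS^*(f)$ for all $(f,h)\in\cR$.
\end{enumerate}
\end{theorem}

The proof is in Appendices \ref{app:sums} and \ref{app:alt}.

One might hope to rule out reversals by demanding a large improvement from each part. Let $\mathfrak M$ be a nonempty menu of robustness measures from which the parts may choose. Its \emph{reversal factor} $R(\mathfrak M)\in[1,\infty]$ is the supremum of the numbers $c>0$ for which there are $n$, measures $\cS_1,\dots,\cS_n\in\mathfrak M$ and costs $f_i,h_i$ with
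\begin{equation}\label{eq:factor}
\cS_i(h_i)\le\frac{\cS_i(f_i)}{c}\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i=1}^n f_i\preceq\sum_{i=1}^n h_i .
\end{equation}
We write $R(\cS)$ when the menu has one element. Rescaling the $f_i$ shows that, whenever $c\theta<R(\mathfrak M)$, all parts can improve by the factor $c$ while \eqref{eq:rev} holds. The distance between two robustness measures is
\[
d(\cS,\cS')=\sup_f\frac{\cS(f)}{\cS'(f)}\cdot\sup_h\frac{\cS'(h)}{\cS(h)}\in[1,\infty].
\]
It equals $1$ exactly when the measures are proportional.

\begin{theorem}\label{thm:main}
For every nonempty menu $\mathfrak M$ of robustness measures,
\[
R(\mathfrak M)=\min_{\cS^*\ \mathrm{stable}}\ \sup_{\cS\in\mathfrak M}d(\cS,\cS^*).
\]
In particular, $R(\cS)=1$ if and only if $\cS$ is stable. If $R(\cS)$ is finite, it is the least $D$ such that $\cS^*\le\cS\le D\cS^*$ for some stable $\cS^*$.
\end{theorem}

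\begin{proof}
Let $\cS^*$ be stable with $D=\sup_{\cS\in\mathfrak M}d(\cS,\cS^*)<\infty$. If \eqref{eq:factor} holds, then $\cS^*(h_i)\le(D/c)\,\cS^*(f_i)$ for all $i$. Proposition \ref{prop:stable} gives
\[
\cS^*\Big(\sum f_i\Big)\le\cS^*\Big(\sum h_i\Big)\le\frac Dc\,\cS^*\Big(\sum f_i\Big),
\]
so $c\le D$. Hence $R(\mathfrak M)\le D$.

Conversely, suppose $R=R(\mathfrak M)<\infty$. Let $\cR$ consist of the pairs with $\cS(h)\le\cS(f)/R$ for some $\cS\in\mathfrak M$. If $\cR$ had a reversal, the pairs $(\theta f_i,h_i)$ would satisfy \eqref{eq:factor} with $c=\theta R>R$. So Theorem \ref{thm:alt}(b) provides a stable $\cS^*$. For any costs $f,h$ and any $\cS\in\mathfrak M$, the pair $(f,ah)$ with $a=\cS(f)/(R\,\cS(h))$ lies in $\cR$. Thus $a\cS^*(h)\le\cS^*(f)$, which says that $d(\cS,\cS^*)\le R$.
\end{proof}

The same quantity controls how well the sensitivity of a system can be inferred from those of its parts. Define
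\[
\kappa(\cS)=\sup\Big\{\frac{\cS(\sum_{i\le n} h_i)}{\cS(\sum_{i\le n} f_i)}\ :\ n\ge1,\ \ \cS(h_i)=\cS(f_i)\text{ for all }i\Big\}.
\]

\begin{corollary}\label{cor:agg}
If a robustness measure $\cS$ is nondecreasing for $\preceq$, then $R(\cS)\le\kappa(\cS)\le R(\cS)^2$. So the values of $\cS$ on independent parts determine its value on their sum if and only if $\cS$ is stable. They determine it up to a factor independent of $n$ if and only if $\cS$ is at finite distance from a stable measure.
\end{corollary}

\begin{proof}
Given \eqref{eq:factor}, choose $a_i\ge c$ with $\cS(a_ih_i)=\cS(f_i)$. We have $ch_i\preceq a_ih_i$, and $\preceq$ is preserved by independent sums. Hence $c\sum f_i\preceq\sum a_ih_i$, and $\kappa(\cS)\ge c$.

For the upper bound, let $R=R(\cS)<\infty$ and take a stable $\cS^*$ with $\cS^*\le\cS\le R\cS^*$. If $\cS(h_i)=\cS(f_i)$, then $\cS^*(h_i)\le R\cS^*(f_i)$. By \eqref{eq:add}, $\cS(\sum h_i)\le R\cS^*(\sum h_i)\le R^2\cS^*(\sum f_i)\le R^2\cS(\sum f_i)$.
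\end{proof}

\subsection{Reversals produced by DRO}

So far the redesigns have been arbitrary pairs of distributions. They can be taken to be the solutions of convex DRO problems.

\begin{theorem}\label{thm:dro}
Suppose an admissible family has sensitivity $\cS$. Then $\cS$ fails to be stable if and only if there are $\varepsilon_0>0$, $\theta>1$ and finitely many independent parts with the following properties.
\begin{enumerate}
\item[(i)] Part $i$ chooses $x_i\in[0,1]$ and pays $(1-x_i)f_i+x_ih_i$, where $f_i$ and $h_i$ are costs with mean zero on a common finite space.
\item[(ii)] For every $\varepsilon\in(0,\varepsilon_0)$, the unique solution of the DRO problem of part $i$ is $x_i=1$.
\item[(iii)] $\theta\sum f_i\preceq\sum h_i$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:dro}. It shows that the worst-case cost of each part has a slope in $x_i$ that is bounded above by a negative number. So for fixed $\varepsilon<\varepsilon_0$ we can add a small deterministic cost $\eta x_i$, $\eta>0$, without changing the DRO solution. Then $x_i=0$ is the unique nominal solution. The system assembled from DRO solutions now has a higher expected cost than the one assembled from nominal solutions. It also has a higher worst-case cost for every admissible uncertainty set of every size.

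\section{Reversal factors: Explicit formulas}\label{sec:explicit}

Theorem \ref{thm:main} reduces the computation of $R(\cS)$ to a comparison of $\cS$ with the stable measures on single costs. This section carries out that comparison. All proofs are in Appendix \ref{app:explicit}.

\subsection{The stable measures up to constants}

\begin{proposition}\label{prop:classes}
Two stable measures are at finite distance if and only if they have the same exponent $p$ and, when $p<2$, the same coefficients among $c_+,c_-$ vanish.
\end{proposition}

Up to constants, the measures with a finite reversal factor therefore form three arcs indexed by $p$: an upper, a lower and a two-sided one. The arcs start at the sensitivities of the contamination, budgeted and total variation sets, and they meet at the standard deviation. The next result describes their interior points in terms of tails.

\begin{proposition}\label{prop:tail}
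For $1<p<2$ there is a constant $C_p$ such that, for every cost $f$,
\[
\frac{\Psi_p(f)}{C_p}\le\int_0^\infty\Big(\frac{\CVaR_{1-e^{-r}}(f)-\E f}{r}\Big)^p dr\le\Big(\frac p{p-1}\Big)^p\Psi_p(f).
\]
\end{proposition}

Here $\CVaR_\alpha(f)$ is the average of the quantiles of $f$ above level $\alpha$.

The upper arc comes from a simple model of misspecification. The population is a mixture of groups. It is $u$ times cheaper to perturb group $u$, and $u$ has a Pareto distribution.

\begin{proposition}\label{prop:pareto}
Let $1<p<2$, $p'=p/(p-1)$, and $\nu(du)=(p-1)u^{-p}\,du$ on $[1,\infty)$. The family
\[
\cQ_\PP(\varepsilon)=\Big\{\int\QQ_u\,\nu(du)\ :\ \int\frac{\KL(\QQ_u\,|\,\PP)}{u}\,\nu(du)\le\varepsilon\Big\},
\]
where $u\mapsto\QQ_u$ is measurable, is admissible. It has sensitivity $\Psi_p^{1/p}$ with $g(\varepsilon)=(p'\varepsilon)^{1/p'}$.
\end{proposition}

\subsection{Standard uncertainty sets}

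The ambiguity cost at a fixed size $\varepsilon$ is also a robustness measure for each of the standard sets, so it has a reversal factor of its own.

\begin{proposition}\label{prop:table}
Let $\cS$ be a robustness measure with $\cS\le C\Psi_1$ for some constant $C$. Then $R(\cS)=d(\cS,\Psi_1)$. The reversal factors of the standard sets are those in Table \ref{tab}.
\end{proposition}

\begin{table}[h]
\centering
\caption{Reversal factors. The sensitivities are from \cite{GKL}.}\label{tab}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
\hline
Uncertainty set & $\cS(f)$, up to scale & $R(\cS)$ & $R(\cA(\varepsilon;\cdot))$\\
\hline
relative entropy, modified $\chi^2$ & $\sigma(f)$ & $1$ & $\infty$\\
total variation, $\|\QQ-\PP\|_1\le\varepsilon<2$ & $\max f-\min f$ & $1$ & $2/\varepsilon$\\
budgeted, $\QQ\le(1+\varepsilon)\PP$ & $\E f-\min f$ & $1$ & $\infty$\\
contamination, $\QQ\ge(1-\varepsilon)\PP$ & $\max f-\E f$ & $1$ & $1$\\
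$(1-\varepsilon)\,\text{mean}+\varepsilon\,\CVaR_\alpha$, $0<\alpha<1$ & $\CVaR_\alpha(f)-\E f$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\subsection{Summary}

Four of the five sensitivities in the table are stable. The last column shows that this is a property of the sensitivity, and that it need not persist at a fixed size. Indeed, every ambiguity cost is at most $\Psi_1$, so it has reversal factor $1$ only if it is a multiple of $\Psi_1$. This gives a reason to judge DRO solutions on the mean--sensitivity frontier, as \cite{GKL} recommends, and not by worst-case cost alone.

\section{Examples}\label{sec:ex}

\subsection{Two parts}

Let $\cS_\alpha(f)=\CVaR_\alpha(f)-\E f$ and take $\alpha=1/2$. Each of two parts has cost $f=\pm5/8$ with equal probabilities. Each replaces it by $h$, which takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. The sensitivity of each part falls from $5/8$ to $1/2$.

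Let $F$ and $H$ be the total costs before and after. At $a=0,1,2$,
\[
\E(F-a)_+=\tfrac5{16},\ \tfrac1{16},\ 0,\qquad\qquad\E(H-a)_+=\tfrac6{16},\ \tfrac1{16},\ 0 .
\]
The first function of $a$ is convex and the second is linear between integers. Both distributions are symmetric, so $F\preceq H$. No admissible uncertainty set sees an improvement in the system, and $\cS_{1/2}$ itself rises from $5/8$ to $3/4$. Each part improved by $20\%$ and the system deteriorated by $20\%$.

\subsection{Many parts}

Let $R_n(\cS)$ be the supremum of $c$ in \eqref{eq:factor} when the number of parts is $n$.

\begin{proposition}\label{prop:cvar}
For $0<\alpha<1$ and $n\ge2$,
\[
\frac{\alpha(1-\alpha)}{16}\sqrt n\ \le\ R_n(\cS_\alpha)\ \le\ \frac{\sqrt{8n}}{\alpha(1-\alpha)} .
\]
The lower bound is achieved with identical parts.
\end{proposition}

In the construction (Appendix \ref{app:cvar}), each part trades frequent small fluctuations for a rare large one. The large fluctuation barely registers in the sensitivity of the part, but it is no longer rare in the system.

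\subsection{Selecting uncertainty sets across a system}

Suppose some parts monitor the standard deviation and others monitor the budgeted sensitivity. Each measure has reversal factor $1$. By Proposition \ref{prop:classes}, no stable measure is at finite distance from both, so the menu containing the two has reversal factor $\infty$. The same holds for any two of the first four rows of Table \ref{tab}. A guarantee against reversals is therefore lost if the parts may choose freely among these sets.

When all parts share one stable measure with exponent $p$, coordination is simple. If each minimizes $\E f_i+\lambda\,\cS(f_i)^p$ with a common $\lambda>0$, then by \eqref{eq:add} they jointly minimize the same objective for the system. The resulting decision lies on the mean--sensitivity frontier of the system.

\section{Conclusion}

For a single decision, the choice of robustness measure can be left to the modeler. For a system of independent parts, the requirement that local improvements never add up to a unanimous deterioration leaves only the stable measures. The distance to this family is exactly the threshold for the improvement that must be demanded of each part when another measure is used.

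The results do not cover dependent parts, unbounded costs, or measures that use the geometry of the sample space. The general theorems also give no bound on the number or the relative sizes of the parts in a reversal. We have determined the order of the number of parts only for CVaR deviation.

\appendix

\section{Proofs from Section \ref{sec:main}}

\subsection{Proof of Proposition \ref{prop:stable}}\label{app:stable}

Write $K=K_f$. This function is smooth with $K''>0$ and $K(0)=K'(0)=0$, and $K'(t)\uparrow\max\bar f$ as $t\to\infty$. For $t>0$, the Gibbs variational inequality says
\begin{equation}\label{eq:gibbs}
t\,\E_\QQ\bar f\le K(t)+\KL(\QQ\,|\,\PP).
\end{equation}
Equality holds for the tilted distribution $\PP^t$ with density $e^{t\bar f-K(t)}$. Under $\PP^t$ the mean of $\bar f$ is $K'(t)$, and
\[
\KL(\PP^t\,|\,\PP)=\varepsilon(t):=tK'(t)-K(t).
\]
Hence $\cA_{\KL}(\varepsilon(t);f)=K'(t)$. The function $\varepsilon(t)$ has derivative $tK''(t)$ and increases from $0$ to $\varepsilon^*=-\log\PP(f=\max f)$. For $\varepsilon\ge\varepsilon^*$ the ambiguity cost equals $\max\bar f$. This gives the formula for $\Psi_1$.

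The slope of $\cA_{\KL}$ at $\varepsilon(t)$ is $1/t$, so $\Psi_p(f)=\int_0^\infty t^{1-p}K''(t)\,dt$. For $1<p<2$, two integrations by parts give \eqref{eq:PsiK}. The boundary terms vanish because they are $O(t^{2-p})$ at $0$ and $O(t^{1-p})$ at infinity. For later use, H\"older's inequality on $[0,\varepsilon^*]$ gives
\begin{equation}\label{eq:holder}
\Psi_p(f)\ge(\max\bar f)^p\big(-\log\PP(f=\max f)\big)^{1-p},\qquad1\le p<2 .
\end{equation}

For each $t$, the quantity $K_f(t)$ is convex in $f$, nondecreasing for $\preceq$, and additive over independent sums. The same is true of $\sigma(f)^2$ and of $\max(\pm\bar f)$. So $\cS^p$ has these three properties. It is homogeneous of degree $p$, because $K_{af}(t)=K_f(at)$. Therefore $\cS$ is the gauge of the convex set $\{\cS^p\le1\}$, and it is convex.

Finally, define
\[
\cQ_\PP(\varepsilon)=\{\QQ:\ \E_\QQ h-\E_\PP h\le\varepsilon\cS(h)\text{ for all }h\}.
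\]
For a kernel $M$, Jensen's inequality and monotonicity give $\cS(Mh)\le\cS(h)$, so this family is admissible. On a fixed finite space, $\cS$ is the support function of a compact convex set $\Delta$ of signed measures with total mass zero. For small $\varepsilon$ all elements of $\PP+\varepsilon\Delta$ are nonnegative. Then $\cQ_\PP(\varepsilon)=\PP+\varepsilon\Delta$ and $\cA(\varepsilon;f)=\varepsilon\cS(f)$. \qed

\subsection{Convex order for long sums}\label{app:sums}

\begin{lemma}\label{lem:sums}
Let $f,h$ be costs with $K_f\le K_h$ on $\mathbb R$, and let $\theta>1$. Let $F_n$ and $H_n$ be sums of $n$ independent copies of $\bar f$ and $\bar h$. Then $F_n\preceq\theta H_n$ for all large $n$.
\end{lemma}

\begin{proof}
It suffices to prove that, for large $n$,
\begin{equation}\label{eq:stoploss}
\E(F_n-a)_+\le\E(\theta H_n-a)_+\qquad\text{for all }a\ge0 .
\end{equation}
The case $a<0$ then follows by applying this to $-f$ and $-h$, since $(x-a)_+=(x-a)+(-x+a)_+$.

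Write $K=K_h$ and $B=\max|\bar h|$, so that $0<K''\le B^2$. Letting $t\to0$ and $t\to\infty$ in the hypothesis gives $\sigma(f)\le\sigma(h)$ and $\max\bar f\le\max\bar h$. Choose $\eta\in(0,1/2)$ with $\gamma:=\theta(1-2\eta)-1>0$. Choose $L>0$ with $L^2\ge2B^2\max(\eta^{-2},\gamma^{-1})$.

\smallskip
\emph{Case 1: $0\le a\le L\sqrt n$.} Let $Z$ be standard normal. By the central limit theorem and boundedness in $L^2$,
\[
\E\Big(\frac{F_n}{\sqrt n}-z\Big)_+\to\E(\sigma(f)Z-z)_+,\qquad
\E\Big(\frac{\theta H_n}{\sqrt n}-z\Big)_+\to\E(\theta\sigma(h)Z-z)_+ .
\]
All these functions of $z$ are $1$-Lipschitz, so the convergence is uniform on $[0,L]$. The second limit strictly exceeds the first on this compact interval, because $\theta\sigma(h)>\sigma(f)$. So \eqref{eq:stoploss} holds throughout this range once $n$ is large.

\smallskip
\emph{Case 2: $a\ge n\max\bar h$.} The left side of \eqref{eq:stoploss} is zero.

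\smallskip
\emph{Case 3: $L\sqrt n<a<n\max\bar h$.} Choose $0<s<t$ with $nK'(t)=a$ and $nK'(s)=(1-\eta)a$. Put
\[
I=ta-nK(t)=\max_u\,\{ua-nK(u)\}.
\]
We have $x_+\le e^{tx}/t$ and $a\le nB^2t$. Therefore
\[
\E(F_n-a)_+\le\frac{e^{-I}}t\le\frac{nB^2}{a}e^{-I}\le\frac{B^2}{L^2}\,a\,e^{-I}\le\frac{\gamma a}2e^{-I}.
\]
Under the measure with density $e^{sH_n-nK(s)}$, the variable $H_n$ has mean $(1-\eta)a$ and variance at most $nB^2\le\eta^2a^2/2$. By Chebyshev's inequality, the event $G=\{(1-2\eta)a\le H_n\le a\}$ has probability at least $1/2$ under that measure. On $G$ the density is at most $e^{sa-nK(s)}\le e^I$, so $\PP(G)\ge e^{-I}/2$. Also $\theta H_n-a\ge\gamma a$ on $G$. Hence $\E(\theta H_n-a)_+\ge\gamma ae^{-I}/2$, which proves \eqref{eq:stoploss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alt}}\label{app:alt}

If both (a) and (b) held, Proposition \ref{prop:stable} would give
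\[
\theta\cS^*\Big(\sum f_i\Big)\le\cS^*\Big(\sum h_i\Big)\le\cS^*\Big(\sum f_i\Big),
\]
which is impossible. The empty rule satisfies (b). So assume that $\cR$ is nonempty and has no reversal. We prove (b).

\subsubsection*{Step 1: costs as continuous functions}
Let $T=[-\infty,\infty]$ and $w(t)=t^2/(1+|t|)$. The function $k_f=K_f/w$ extends continuously to $T$, with
\[
k_f(0)=\tfrac12\sigma(f)^2,\qquad k_f(\pm\infty)=\Psi_1(\pm f).
\]
It is additive over independent sums. For $a>0$ and $\varphi\in C(T)$, define
\[
(U_a\varphi)(t)=m_a(t)\,\varphi(at),\qquad m_a(t)=\frac{w(at)}{w(t)}=\frac{a^2(1+|t|)}{1+a|t|},
\]
with $m_a(0)=a^2$ and $m_a(\pm\infty)=a$. The multiplier $m_a$ is continuous and strictly positive on $T$. We have $U_aU_b=U_{ab}$ and $U_ak_f=k_{af}$. The map $(a,t)\mapsto(U_a\varphi)(t)$ is continuous on $(0,\infty)\times T$, so $a\mapsto U_a\varphi$ is continuous in the uniform norm.

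\subsubsection*{Step 2: separation}
Let $\mathcal C\subset C(T)$ be the convex hull of $\{k_h-k_f:(f,h)\in\cR\}$. Suppose $\mathcal C$ contains a strictly positive function. Since $T$ is compact, we may take its weights to be rational. Clearing denominators gives pairs $(f_i,h_i)\in\cR$ whose sums $F=\sum f_i$ and $H=\sum h_i$ satisfy $k_F<k_H$ on $T$. By Step 1, $k_{\theta^2F}\le k_H$ for some $\theta>1$. Lemma \ref{lem:sums}, applied to $\theta^2F$ and $H$, shows that repeating these pairs sufficiently many times gives \eqref{eq:rev}. This is a contradiction.

So $\mathcal C$ is disjoint from the open convex cone of strictly positive functions. By the Hahn--Banach theorem, some nonzero continuous linear functional is nonnegative on that cone and nonpositive on $\mathcal C$. By the Riesz representation theorem, the set
\[
\mathcal M=\{\mu\text{ a probability measure on }T:\ \mu(k_h)\le\mu(k_f)\text{ for all }(f,h)\in\cR\}
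\]
is nonempty. Here $\mu(\varphi)=\int\varphi\,d\mu$. The set $\mathcal M$ is convex and weak$^*$ compact.

\subsubsection*{Step 3: an eigenmeasure}
For $\mu\in\mathcal M$, define the probability measure $\Phi_a\mu$ by
\[
(\Phi_a\mu)(\varphi)=\mu(U_a\varphi)/\mu(m_a).
\]
Since $\cR$ is closed under scaling, $\Phi_a$ maps $\mathcal M$ into itself. It is weak$^*$ continuous, and $\Phi_a\Phi_b=\Phi_{ab}$.

Let $a_j=\exp(2^{-j})$. By the Schauder--Tychonoff theorem, the fixed points of $\Phi_{a_j}$ form a nonempty compact subset of $\mathcal M$. These sets decrease with $j$, because $\Phi_{a_j}=\Phi_{a_{j+1}}^2$. Let $\mu$ lie in all of them. Then $\Phi_a\mu=\mu$ whenever $\log a$ is a dyadic rational, and hence for all $a>0$ by continuity in $a$.

Thus $\mu(U_a\varphi)=\chi(a)\mu(\varphi)$ with $\chi(a)=\mu(m_a)$. The function $\chi$ is positive, continuous and multiplicative, so $\chi(a)=a^p$ for some real $p$. We obtain
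\begin{equation}\label{eq:eigen}
\int m_a(t)\,\varphi(at)\,\mu(dt)=a^p\int\varphi\,d\mu\qquad\text{for all }a>0 .
\end{equation}
This holds for continuous $\varphi$, and therefore for bounded Borel $\varphi$.

\subsubsection*{Step 4: identification}
Take $\varphi$ in \eqref{eq:eigen} to be the indicator of $0$, $+\infty$ or $-\infty$. An atom at $0$ forces $p=2$, and an atom at $\pm\infty$ forces $p=1$.

Next take $\varphi(t)=\psi(t)t^p/w(t)$, with $\psi$ continuous and compactly supported in $(0,\infty)$. Then \eqref{eq:eigen} says that the locally finite measure $t^pw(t)^{-1}\mu(dt)$ on $(0,\infty)$ is invariant under dilations. It is therefore a multiple of the Haar measure $dt/t$. The same argument applies on $(-\infty,0)$. So on the two open half-lines,
\[
\mu(dt)=b_\pm\,w(t)\,|t|^{-p-1}\,dt=b_\pm\frac{|t|^{1-p}}{1+|t|}\,dt,\qquad b_\pm\ge0 .
\]
Since $\mu$ is finite, $b_+=b_-=0$ unless $1<p<2$.

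As $\mu\ne0$, three cases remain.
\begin{itemize}
\item If $p=2$, then $\mu$ is the point mass at $0$, and $\mu(k_f)=\sigma(f)^2/2$.
\item If $p=1$, then $\mu(k_f)=\mu(\{+\infty\})\Psi_1(f)+\mu(\{-\infty\})\Psi_1(-f)$.
\item If $1<p<2$, then $p(p-1)\,\mu(k_f)=b_+\Psi_p(f)+b_-\Psi_p(-f)$ by \eqref{eq:PsiK}.
\end{itemize}
In each case $\cS^*(f)=\mu(k_f)^{1/p}$ is stable. Since $\mu\in\mathcal M$, (b) holds. \qed

\subsection{Proof of Theorem \ref{thm:dro}}\label{app:dro}

Suppose (i)--(iii) hold. By (ii), $\cA(\varepsilon;h_i)\le\cA(\varepsilon;f_i)$ for small $\varepsilon$, so $\cS(h_i)\le\cS(f_i)$. Together with (iii) this gives $R(\cS)\ge\theta$. Hence $\cS$ is not stable.

For the converse, note that on each finite space $\cA(\varepsilon;\cdot)$ is convex, and so is the limit $\cS$. Let $\cR$ consist of the pairs of distributions of costs $f,h$ that have mean zero, live on a common finite space, and satisfy
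\begin{equation}\label{eq:beyond}
\cS\big(h+\tau(h-f)\big)<\cS(h)\qquad\text{for some }\tau>0 .
\end{equation}
This is a rule, so Theorem \ref{thm:alt} applies.

Suppose $\cR$ has a reversal. For small $\varepsilon$, inequality \eqref{eq:beyond} holds for each of its finitely many pairs with $\cA(\varepsilon;\cdot)$ in place of $\cS$. The convex function $x\mapsto\cA(\varepsilon;(1-x)f_i+xh_i)$ is then smaller at some point $1+\tau_i>1$ than at $1$. Its slope on $[0,1]$ is therefore bounded above by a negative number. This gives (i)--(iii).

Otherwise there is a stable $\cS^*$ with $\cS^*(h)\le\cS^*(f)$ on $\cR$. We show that $\cS$ is a multiple of $\cS^*$, which completes the proof. Fix a finite space with at least three points, and let $X$ be the vector space of its random variables with mean zero. Let $h\in X\setminus\{0\}$ be a point at which both $\cS$ and $\cS^*$ are differentiable.

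If $v\in X$ and $\nabla\cS(h)\cdot v>0$, then $(h+sv,h)\in\cR$ for small $s>0$, so $\nabla\cS^*(h)\cdot v\ge0$. By homogeneity, $\nabla\cS(h)\cdot h=\cS(h)>0$, so these $v$ form a nonempty open half-space. Hence $\nabla\cS^*(h)$ is a multiple of $\nabla\cS(h)$. Evaluating both at $h$ shows that the multiple is $\cS^*(h)/\cS(h)$.

So the locally Lipschitz function $\log(\cS^*/\cS)$ has zero gradient almost everywhere on the connected open set $X\setminus\{0\}$, and it is constant there. Any two cost distributions can be realized on one finite space with at least three points. Thus $\cS^*/\cS$ takes the same value on all costs. \qed

\section{Proofs from Sections \ref{sec:explicit} and \ref{sec:ex}}\label{app:explicit}

Let $\xi_\pi$ be the indicator of an event of probability $\pi\in(0,1)$. For $1\le p<2$, as $\pi\to0$,
\begin{equation}\label{eq:rare}
\Psi_p(\xi_\pi)\ge(1-\pi)^p\big(\log(1/\pi)\big)^{1-p},\qquad\Psi_p(-\xi_\pi)=\Theta(\pi).
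\end{equation}
The lower bounds follow from \eqref{eq:holder}. The upper bound is immediate for $p=1$. For $p>1$ it follows from \eqref{eq:PsiK} and $K_{-\xi_\pi}(t)\le\pi(e^{-t}-1+t)$.

\subsection{Proof of Proposition \ref{prop:classes}}

The conditions are clearly sufficient. By \eqref{eq:add}, a stable measure grows like $n^{1/p}$ on sums of $n$ copies of a cost, so measures at finite distance have the same exponent. By \eqref{eq:rare}, $\Psi_p(-\xi_\pi)/\Psi_p(\xi_\pi)\to0$. Testing on $\xi_\pi$ shows that a measure with $c_+=0$ is at infinite distance from one with $c_+>0$. Testing on $-\xi_\pi$ does the same for $c_-$. \qed

\subsection{Proof of Proposition \ref{prop:tail}}

Assume $\E f=0$, and put $B(r)=\CVaR_{1-e^{-r}}(f)$. This is the largest value of $\E_\QQ f$ over $\QQ\le e^r\PP$. It is positive and nondecreasing in $r>0$. Such $\QQ$ have relative entropy at most $r$, so $B(r)\le\cA_{\KL}(r;f)$. Hardy's inequality now gives the upper bound.

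For the lower bound, scale $f$ so that $\int_0^\infty(B(r)/r)^p\,dr=1$. We must bound $\int_0^\infty K_f(t)t^{-p-1}dt$ in terms of $p$ alone. Monotonicity of $B$ gives $B(r)^pr^{1-p}/(p-1)\le1$. Hence $B(r)\le r^{1-1/p}\le\max(1,\sqrt r)$.

Let $q(r)$ be the quantile of $f$ at level $1-e^{-r}$. Then $f$ has the law of $q$ under $e^{-r}dr$. The quantiles above this level have average $B(r)$. Since $\E f=0$, those below it have average $-B(r)/(e^r-1)$. Therefore
\[
-B(r)/r\le q(r)\le B(r).
\]
It follows that $\E f_-^p\le1$ and $\E e^{f_+}\le C_0:=\int_0^\infty e^{1+\sqrt r-r}dr$.

For $0<t\le1$,
\[
K_f(t)\le\E[e^{tf}-1-tf]\le C_0t^2+\E\min(t^2f_-^2,\,tf_-).
\]
So $\int_0^1K_f(t)t^{-p-1}dt\le(C_0+1)/(2-p)+1/(p-1)$.

For $t\ge1$,
\[
e^{K_f(t)}\le\int_0^\infty e^{tB(r)-r}dr\le2\exp\Big(\sup_r\{tB(r)-r/2\}\Big).
\]
Put $b_j=B(2^j)$, and split the supremum over $(0,1]$ and the intervals $[2^{j-1},2^j]$. This gives
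\[
K_f(t)\le\log2+t+\sum_{j\ge1}t\,b_j\,\mathbf 1\{t\,b_j>2^{j-2}\}.
\]
The first two terms are integrable against $t^{-p-1}dt$ on $[1,\infty)$. The $j$th term of the sum contributes at most
\[
\frac{4^{p-1}}{p-1}\,b_j^p\,2^{j(1-p)}\le\frac{8^p}{p-1}\int_{2^j}^{2^{j+1}}\Big(\frac{B(r)}r\Big)^pdr .
\]
These contributions add up to at most $8^p/(p-1)$. \qed

\subsection{Proof of Proposition \ref{prop:pareto}}

Admissibility follows from data processing for relative entropy. Fix a cost $f$, write $K=K_f$, and let $\tau>0$. Apply \eqref{eq:gibbs} to $\QQ_u$ with $t=\tau u$, and integrate over $u$:
\[
\cA(\varepsilon;f)\le\int\frac{K(\tau u)}{\tau u}\,\nu(du)+\frac\varepsilon\tau .
\]
The choice $\QQ_u=\PP^{\tau u}$ gives equality when $\varepsilon$ equals
\[
\varepsilon_\tau=(p-1)\tau^p\int_\tau^\infty\frac{tK'(t)-K(t)}{t^{p+1}}\,dt,
\]
and then
\[
\cA(\varepsilon_\tau;f)=(p-1)\tau^{p-1}\int_\tau^\infty\frac{K'(t)}{t^p}\,dt .
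\]
By \eqref{eq:PsiK}, as $\tau\downarrow0$ we have $\varepsilon_\tau\sim\tau^p\Psi_p(f)/p'$ and $\cA(\varepsilon_\tau;f)\sim\tau^{p-1}\Psi_p(f)$. The map $\tau\mapsto\varepsilon_\tau$ is continuous and increasing, so it takes all small positive values. Eliminating $\tau$ gives $\cA(\varepsilon;f)\sim(p'\varepsilon)^{1/p'}\Psi_p(f)^{1/p}$. \qed

\subsection{Proof of Proposition \ref{prop:table}}

If $\cS\le C\Psi_1$, then $\cS(-\xi_\pi)\le C\pi$. By \eqref{eq:rare} and $\sigma(\xi_\pi)\sim\sqrt\pi$, every stable $\cS^*$ other than a multiple of $\Psi_1$ satisfies $\cS^*(-\xi_\pi)/\pi\to\infty$. Such a measure is at infinite distance from $\cS$. Theorem \ref{thm:main} gives $R(\cS)=d(\cS,\Psi_1)$.

The entries equal to $1$ in the table belong to stable measures. The measures behind the other entries are all at most $\Psi_1$.

For the entries equal to $\infty$, it suffices to show that the measure tends to $0$ on $\xi_\pi$, because $\Psi_1(\xi_\pi)\to1$. For the budgeted and CVaR rows this follows from $\CVaR_\alpha(\xi_\pi)\le\pi/(1-\alpha)$. For modified $\chi^2$, the Cauchy--Schwarz inequality bounds the ambiguity cost by $\sqrt{2\varepsilon\pi}$. For relative entropy, \eqref{eq:gibbs} with $t=\log(1/\pi)$ bounds it by $(\varepsilon+\log2)/\log(1/\pi)$.

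For total variation, the worst case moves the lowest $\varepsilon/2$ of the probability mass to the maximum (see, e.g., \cite{JG}). So
\[
\cA(\varepsilon;f)=\tfrac\varepsilon2\Psi_1(f)+\big(1-\tfrac\varepsilon2\big)\big(\CVaR_{\varepsilon/2}(f)-\E f\big).
\]
The ratio of this to $\Psi_1(f)$ lies in $[\varepsilon/2,1]$. It tends to $\varepsilon/2$ on $\xi_\pi$ as $\pi\to0$, and it equals $1$ on $-\xi_\pi$ when $\pi\le\varepsilon/2$. The distance is therefore $2/\varepsilon$. \qed

\subsection{Proof of Proposition \ref{prop:cvar}}\label{app:cvar}

The value $\cS_\alpha(f)$ is the maximum of $\E[Z\bar f]$ over probability densities $Z\le1/(1-\alpha)$. One such density is $1+\alpha(\mathbf 1\{\bar f>0\}-\PP(\bar f>0))$. Since $\E\bar f_+=\E|\bar f|/2$, we get
\begin{equation}\label{eq:mad}
\frac\alpha2\,\E|\bar f|\le\cS_\alpha(f)\le\frac{\E|\bar f|}{2(1-\alpha)} .
\end{equation}

\subsubsection*{Upper bound}
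Assume \eqref{eq:factor}. Let $r_i$ be independent random signs, independent of the costs. Khintchine's inequality with the constant of \cite{Sz} states that $\E|\sum r_ia_i|\ge(\sum a_i^2/2)^{1/2}$. Together with the Cauchy--Schwarz inequality and symmetrization, it gives
\[
\sum\E|\bar f_i|\le\sqrt{2n}\;\E\Big|\sum r_i\bar f_i\Big|\le\sqrt{8n}\;\E\Big|\sum\bar f_i\Big|\le\sqrt{8n}\;\E\Big|\sum\bar h_i\Big|\le\sqrt{8n}\sum\E|\bar h_i| .
\]
By \eqref{eq:mad}, $\E|\bar f_i|\ge c\,\alpha(1-\alpha)\E|\bar h_i|$ for each $i$. Hence $c\,\alpha(1-\alpha)\le\sqrt{8n}$.

\subsubsection*{Lower bound}
Let $f$ be a random sign, and let $L=16\sqrt n$. Let $h$ equal $\pm L$ with probability $1/(2n)$ each, and $0$ otherwise. By \eqref{eq:mad}, $\cS_\alpha(f)/\cS_\alpha(h)\ge\alpha(1-\alpha)\sqrt n/16$. It remains to show that $F\preceq H$, where $F$ and $H$ are sums of $n$ copies of $f$ and $h$.

Both sums are symmetric and $F\le n$. So it suffices to compare $\E(F-a)_+$ with $\E(H-a)_+$ for $0\le a<n$. Let $k\ge1$ be the integer with $(k-1)L/2\le a<kL/2$. Then $k\le1+\sqrt n/8\le n$. Hoeffding's inequality gives
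\[
\E(F-a)_+\le\int_a^\infty e^{-s^2/2n}ds\le1.3\sqrt n\,e^{-a^2/2n}\le1.3\sqrt n\,e^{-32(k-1)^2}.
\]
On the other hand,
\[
\PP(H=kL)\ge\binom nk(2n)^{-k}\Big(1-\frac1n\Big)^{n-k}\ge\frac{(2k)^{-k}}e ,
\]
so
\[
\E(H-a)_+\ge\frac{kL}2\cdot\frac{(2k)^{-k}}e=\frac4e\sqrt n\,(2k)^{-(k-1)} .
\]
Since $4/e>1.3$ and $(2k)^{k-1}\le e^{32(k-1)^2}$, the comparison follows. \qed

\end{document}
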